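# Sharp Clearance Exponents for a Constant-Speed Robot against Many Slowly Turning Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-holonomic robot with constant speed $V$ and bounded lateral acceleration is attacked in the unbounded plane by $N$ robots of constant speed $W>0$. The attackers start at least a fixed distance away, may overlap one another, and may follow any joint strategy. The largest distance $d_N$ that the robot can be sure to keep from all of them for all time is determined up to a power of $\log N$, provided that their acceleration limit is a sufficiently small positive fraction of its own. The required fraction depends on $W/V$ but not on $N$. The distance decays as $N^{-2}$ if $W<V$ and as $N^{-3}$ if $W=V$. If $W>V$, it is zero for all large $N$. The lower bounds come from a law that always turns in one direction, schedules its maneuvers using a dynamic potential, and brings the robot within a fixed number of turning radii of its goal. It is also shown that a slight acceleration advantage does not suffice for these exponents.

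## 1 Introduction

A robot that cannot change its speed must avoid collisions by turning. Martis and Rao [1] design such turns with a vortex version of the dynamic potential field (PF) of [2]. Besides cooperative and constant-velocity robots, they consider an *attacking* robot of the same speed. Their theorem for this case concerns one attacker that follows a prescribed attractive PF, against a point robot with unbounded inputs. Input limits, non-zero radii and multiple robots are treated separately, without attackers. This leaves the question of how much distance a robot with bounded inputs can guarantee against many attackers whose strategies are unknown.

With one attacker, this is the game of two cars [3, 4, 5]; recent feedback designs for one pursuer appear in [6]. Evasion from many pursuers is also classical. Chernous'ko [7] showed that a faster point can escape any finite number of slower points, and related results are given in [8, 9]. The constructions in [7, 8] use a smaller safety distance for each additional pursuer, so their guarantees decay at least exponentially in $N$. The game with several cars is studied in [10], and formations of turn-limited pursuers are designed in [11]. To the best of the author's knowledge, matching upper and lower decay rates have not been obtained for the game of many cars.

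Let $d_N$ be the best distance that can be guaranteed against $N$ attackers, which start at least a fixed distance away and may overlap one another. The contributions of this paper are the following.

1. If the attackers are no faster than the robot and their turn rate is a sufficiently small fraction of its own, a single law guarantees $d_N\ge cN^{-2}$ for $W<V$ and $d_N\ge cN^{-3}$ for $W=V$. The robot also reaches the vicinity of its goal (Theorem 3.1).
2. For every positive turn rate of the attackers, these two bounds cannot be improved by more than a power of $\log N$ (Theorem 3.2).
3. If $W>V$, finitely many attackers can force an exact collision, however small their positive turn rate is (Theorem 3.3).
4. As the attackers' acceleration limit approaches that of the robot, the decay exponent of $d_N$ grows without bound. The smallness assumption in item 1 therefore cannot be replaced by mere superiority (Theorem 4.1).

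The exponents have a simple interpretation. The robot can devote a time of order $1/N$ to each attacker. In this time it can alter its position by about $N^{-2}$ across its track, but only by about $N^{-3}$ along it. An attacker of the same speed can cross the track at a very small angle, and then only the second displacement matters.

The proofs use three known ideas: the covering argument behind the Hardy–Littlewood maximal inequality [12], the method of conditional expectations [13], and the fact that a Lipschitz function is nearly affine at most scales [14, 15]. A related multiscale principle is used for prediction against an adversary in [16]. The forms needed here are proved below.

Sec. 2 gives the model and the engagement dynamics. Sec. 3 contains the avoidance law and the matching attacks. A small acceleration advantage is examined in Sec. 4, and Sec. 5 concludes.

## 2 Preliminaries

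### 2.1 Robot description

The plane is identified with $\mathbb C$. The cooperative robot, called simply the robot, has position $x$ and heading $\phi$. Attacker $j$ has position $y_j$ and heading $\psi_j$. The headings are real and absolutely continuous, and

$$\dot x=Ve^{i\phi},\quad |V\dot\phi|\le F_{\lim},\qquad \dot y_j=We^{i\psi_j},\quad |W\dot\psi_j|\le\kappa. \tag{1}$$

Units are chosen so that $V=F_{\lim}=1$. Lengths are thus measured in turning radii $V^2/F_{\lim}$. The attackers' maximum turn rate is $\mu=\kappa/W$, and the separation distances are $r_j=|y_j-x|$. The following assumptions are made.

- **A.1** Initially $r_j\ge r_0$ for all $j$, where $r_0>0$ is fixed.
- **A.2** The robot selects a sampling period. At each sampling instant it observes all positions and velocities, and fixes its input for the next period as a function of the past. Such a rule is called a strategy.
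- **A.3** The attackers may perform any motions that satisfy (1). They need not avoid each other.

**Definition 2.1.** The *clearance* $d_N$ is the supremum of the numbers $d$ with the following property: from every initial state satisfying A.1, some strategy ensures $r_j(t)\ge d$ for all $j\le N$, all $t\ge0$ and all motions of the attackers.

The attacks constructed below are causal. By A.2, each of them gives a well-defined motion against every strategy.

### 2.2 Engagement Dynamics

From here to the end of Sec. 3.4, each attacker may have its own constant speed $W_j\in[0,W_0]\cup\{1\}$, where $W_0<1$ is fixed. Stationary and constant-velocity robots are thereby included. The robot will always turn left, and it is assumed in these sections that

$$\tfrac14\le\dot\phi\le\tfrac34,\qquad |\dot\psi_j|\le\tfrac18. \tag{2}$$

Consider one attacker, drop the subscript, and let $z=y-x$. If $W=1$, define

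$$z=e^{i(\phi+\psi)/2}(p+iq),\qquad h=2\sin\frac{\psi-\phi}{2},\qquad \Omega=\frac{\dot\phi+\dot\psi}{2}.$$

Since $\dot z=ihe^{i(\phi+\psi)/2}$,

$$\dot p=\Omega q,\qquad \dot q=h-\Omega p,\qquad \dot h=(\dot\psi-\dot\phi)\cos\frac{\psi-\phi}{2}. \tag{3}$$

By (2), $\frac1{16}\le\Omega\le\frac12$ and $|\dot h|\le1$. Here $|h|$ is the relative speed $V_{rel}$, and $|p|$ is the miss distance at constant velocities.

**Definition 2.2.** The *engagement time* $\tau$ is $\min(1,r)$ if $W\le W_0$. If $W=1$, it is the smaller of $1$ and the least $s\ge0$ such that

$$|q|\le s(|h|+s),\qquad |p|\le s^2(|h|+s).$$

Directly from the definition,

$$\tau\ge\min(1,r/6),\qquad \tau\le r\ \text{ if }W\le W_0,\qquad \tau\le r^{1/3}\ \text{ if }W=1. \tag{4}$$

The next lemma shows that an attacker has essentially one opportunity in any short interval.

**Lemma 2.1.** There are $A\ge3$ and $c_0\in(0,1]$, depending only on $W_0$, such that under (2)

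$$\tau(t')\le A\big(\tau(t)+|t-t'|\big)\quad\text{for all }t,t', \tag{5}$$

$$|t-t'|\le A\big(\tau(t)+\tau(t')\big)\quad\text{if }|t-t'|\le c_0. \tag{6}$$

*Proof.* Put $L=|t-t'|$. If $W\le W_0$, then $\tau$ is 2-Lipschitz, which gives (5). The robot's displacement in time $L\le1$ is at least $L(1-L^2/2)$. Hence $r(t)+r(t')\ge(1-W_0)L/2$ when $L^2\le1-W_0$, which gives (6).

Let $W=1$. For (5), put $s=\tau(t)+L$, which may be assumed less than 1, and $H=|h(t)|+s$. Between $t$ and $t'$, $|\dot z|=|h|\le H$. Therefore $|z|\le3sH$ and, by (3), $|p|\le3s^2H$. Since $H\le|h(t')|+2s$, it follows that $\tau(t')\le3s$.

For (6), let $\gamma=10^{-5}$. Suppose that $t<t'$, $L\le\gamma$ and $\tau(t),\tau(t')\le\gamma L$. Put $H=L+\max_{[t,t']}|h|$. At both endpoints, $|q|\le\gamma LH$ and $|p|\le\gamma^2L^2H$. As above, $|p|\le3L^2H$ on the whole interval. With $G(u)=\int_t^uh$, equation (3) gives

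$$|q-G|\le3\gamma LH,\qquad |G(t')|\le4\gamma LH.$$

Since $h$ is 1-Lipschitz with mean $G(t')/L$, it follows that $H\le4\gamma H+2L$. Thus $H\le3L$.

In particular $|h|\le1$, so the cosine in (3) has constant sign and modulus at least $1/2$. After changing the sign of $(p,q,h)$ if necessary, $\dot h\ge1/16$. Convexity of $G$ then gives

$$q(u)\le21\gamma L^2-\frac{(u-t)(t'-u)}{32}.$$

Integrating $\dot p=\Omega q$ yields $p(t')-p(t)\le(11\gamma-1/3072)L^3$. This contradicts $|p(t')-p(t)|\le6\gamma^2L^3$. Hence (6) holds when $A\ge1/\gamma$ and $c_0\le\gamma$. ∎

## 3 Main Results

### 3.1 Dynamic Potential Field

Attacker $j$ is assigned the potential $\mathcal U_j=1/\tau_j$. For equal speeds, on a collision course with $r\ll V_{rel}^2$, this is approximately $V_{rel}/r$, as in [1, 2]. The potentials are not added. Instead, the *load* of a set $S$ of attackers is defined by

$$\Phi_S(t)=\sup_{s>0}\frac{\#\{j\in S:\tau_j(t)\le s\}}{s}.$$

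Equivalently, it is the maximum over $k$ of $k$ times the $k$-th largest potential in $S$. The threshold for the load and the sampling period are

$$\lambda=N\Big(\frac{2240A}{c_0}+\frac6{r_0}\Big),\qquad \delta=\frac1{16A^2\lambda}. \tag{7}$$

The intervals $[n\delta,(n+1)\delta)$ are called *slots*. A slot is *crowded for $S$* if $\Phi_S\ge\lambda$ at its left endpoint. This means that, for some $k\ge1$, at least $k$ members of $S$ have $\tau_j\le k/\lambda$ at that instant.

**Lemma 3.1.** The following statements hold along every motion satisfying (2).

(a) If a slot is not crowded for $S$, then $\Phi_S\le2A\lambda$ on its closure.

(b) The slots that are crowded for $S$ and begin in a given interval of length at most $c_0$ have total length at most $8A|S|/\lambda$.

(c) Let $\Phi_S(a)\le\eta\lambda$, where $\eta\le1/(2A)$, and let $0<L\le c_0$. The slots that are crowded for $S$ and begin in $[a,a+L]$ have total length at most $16A^2\eta L$.

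*Proof.* (a) At the left endpoint $t$, every $j\in S$ has $\tau_j(t)>1/\lambda\ge2A\delta$. By (5), $\tau_j(t')\ge\tau_j(t)/(2A)$ for $t'\in[t,t+\delta]$.

(b) Let $T_j$ minimise $\tau_j$ over the sampling instants in the interval. By (6), $|t-T_j|\le2A\tau_j(t)$ at each such instant. If the slot beginning at $t$ is crowded, then for some $k\ge1$ the interval

$$I_t=[t-2Ak/\lambda,\ t+2Ak/\lambda]$$

contains $T_j$ for at least $k$ indices $j\in S$. It also contains the slot. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Summing $|I_t|\le(4A/\lambda)\,\#\{j\in S:T_j\in I_t\}$ over such a subfamily proves (b).

(c) Suppose that $k$ members of $S$ have $\tau_j(t)\le k/\lambda$ at some $t\in[a,a+L]$. By (5), they have $\tau_j(a)\le A(k/\lambda+L)$. Hence $k\le\eta A(k+\lambda L)$, and so $k\le\lambda L$. They therefore belong to

$$S'=\{j\in S:\tau_j(a)\le2AL\}.$$

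Every slot in question is thus crowded for $S'$. Since $|S'|\le2A\eta\lambda L$, part (b) gives the result. ∎

### 3.2 Vortex Maneuvers

Fix a time $a$ and use coordinates in which $x(a)=0$ and $\phi(a)=0$. Let $\ell_k=2^k\delta$, and let $b_k(s)$ be the distance from $s$ to the complement of $[\ell_k,\ell_{k+1}]$. A *plan* is a motion of the form

$$\phi^*(s)=\frac s2+\sum_{k\ge0}\xi_kb_k(s),\qquad x^*(s)=\int_0^se^{i\phi^*},\qquad |\xi_k|\le\tfrac18,$$

where $s$ is the time elapsed since $a$. Its turn rate lies in $[3/8,5/8]$.

For an attacker, put $\sigma=\tau(a)$, $v=We^{i\psi(a)}-1$ and $w=|v|$. If it kept its velocity and the robot followed the plan, their relative position would be

$$z^*(s)=y(a)+(1+v)s-x^*(s).$$

**Definition 3.1.** Given $\varepsilon\in(0,1)$, the attacker *threatens* the plan if, for some $s\in[\sigma/(2A),2A\sigma]$,

$$|\operatorname{Im}z^*(s)|\le3\varepsilon s^2,\qquad |\operatorname{Re}z^*(s)|\le3\varepsilon s^2(w+s). \tag{8}$$

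**Lemma 3.2.** There is $C_1\ge1$, depending only on $W_0$, with the following property. If $\Phi_S(a)\le2A\lambda$, there is a plan for which the set $S'$ of threatening members of $S$ satisfies $\Phi_{S'}(a)\le C_1\varepsilon\lambda$.

*Proof.* Constants in this proof depend only on $W_0$. Each member of $S$ has $\sigma\ge1/(2A\lambda)=8A\delta$. Assign it the class $k\ge0$ for which $8A\ell_k\le\sigma<16A\ell_k$. Let the parameters of the plan be independent and uniform on $[-1/8,1/8]$. It is first shown that an attacker of class $k$ threatens with probability at most $C\varepsilon$, for any fixed values of the parameters other than $\xi_k,\xi_{k+1}$.

These two parameters affect the heading only before time $4\ell_k\le\sigma/(2A)$. At the times in Definition 3.1, therefore,

$$z^*(s)=\zeta(s)-\Delta,\qquad \Delta=\Delta_k(\xi_k)+\Delta_{k+1}(\xi_{k+1}).$$

Here $\zeta$ does not depend on the two parameters, $\Delta_k(0)=0$ and $\Delta_k'=i\int b_ke^{i\phi^*}$, and likewise for $k+1$. In particular, $|\operatorname{Re}\Delta|\le C\sigma^3$. The cross product of $\Delta_k'$ and $\Delta_{k+1}'$ is

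$$\iint b_k(u)b_{k+1}(u')\sin\big(\phi^*(u')-\phi^*(u)\big)\,du\,du'\ge c\sigma^5,$$

because the argument of the sine lies between $3(u'-u)/8$ and $1$.

By bilinearity, any average of $\Delta_k'$ and any average of $\Delta_{k+1}'$ are linearly independent. The difference of two values of $\Delta$ is a combination of two such averages, with the parameter differences as coefficients. Hence $\Delta$ is injective, and its distribution has density at most $C\sigma^{-5}$. It remains to show that the values of $\Delta$ for which (8) can hold have area at most $C\varepsilon\sigma^5$.

From $|1+v|=W\le1$ it follows that $\operatorname{Re}v\le-w^2/2$, with equality if $W=1$. If $W\le W_0$, then $w\ge1-W_0$. In both cases $|\operatorname{Re}v|\le Cw^2$. Also $\zeta'=v+1-e^{i\phi^*}$, so

$$|\operatorname{Im}\zeta'|\le w+s,\qquad 0\le\operatorname{Re}\zeta'-\operatorname{Re}v\le s^2/2.$$

Suppose that $w\ge4A\sigma$. Then $s\le w/2$, so $\operatorname{Re}\zeta'\le-3w^2/8$ and $|\operatorname{Im}\zeta'|\le2w$. For fixed $\operatorname{Re}\Delta$, the second inequality in (8) confines $s$ to an interval of length $C\varepsilon\sigma^2/w$. The first then confines $\operatorname{Im}\Delta$ to an interval of length $C\varepsilon\sigma^2$. Integration over $\operatorname{Re}\Delta$ gives the required area bound.

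Suppose instead that $w<4A\sigma$. Then $|\operatorname{Re}\zeta'|\le C\sigma^2$ and $|\operatorname{Im}\zeta'|\le C\sigma$. Divide the range of $s$ into at most $C/\varepsilon$ intervals of length at most $\varepsilon\sigma$. On each, (8) confines $\Delta$ to a rectangle with sides $C\varepsilon\sigma^3$ and $C\varepsilon\sigma^2$. The total area is again at most $C\varepsilon\sigma^5$. This proves the probability bound.

The parameters are now fixed in order. Let $n_k$ count the threatening attackers of class at most $k$. Choose $\xi_k$ so that

$$\mathbb E[n_k\mid\xi_0,\dots,\xi_k]\le\mathbb E[n_k\mid\xi_0,\dots,\xi_{k-1}].$$

By the probability bound, the right side exceeds $\mathbb E[n_{k-1}\mid\xi_0,\dots,\xi_{k-1}]$ by at most $C\varepsilon$ times the size of class $k$, where $n_{-1}=0$. At most $32A^2\lambda\ell_k$ attackers have class at most $k$. By induction,

$$\mathbb E[n_k\mid\xi_0,\dots,\xi_k]\le C\varepsilon\lambda\ell_k.$$

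Let $m=\lceil\log_2(32A^2)\rceil$. The number $n_k$ is determined by $\xi_0,\dots,\xi_{k+m}$, and it never exceeds $n_{k+m}$. The chosen plan therefore has

$$n_k\le C\varepsilon\lambda\ell_{k+m}=C2^m\varepsilon\lambda\ell_k\quad\text{for every }k.$$

An attacker with $\tau(a)\le s$ has a class $k$ with $\ell_k\le s$, so the lemma follows. ∎

Attackers that do not threaten a plan remain harmless even if they maneuver and the plan is followed imperfectly. Define

$$\underline r_j=\varepsilon\delta^3\ \text{ if }W_j=1,\qquad \underline r_j=\varepsilon(1-W_0)\delta^2\ \text{ if }W_j\le W_0. \tag{9}$$

**Lemma 3.3.** Let $|\dot\psi_j|\le\varepsilon$, $\tau_j(a)\ge8A\delta$ and $0\le L\le c_0$. Assume (2) and

$$\int_0^L|\phi(a+s)-\phi^*(s)|\,ds\le\varepsilon L^2. \tag{10}$$

If $r_j(a+L)\le\underline r_j$, then attacker $j$ threatens the plan.

*Proof.* By (4), $\tau_j(a+L)\le\delta$. Lemma 2.1 then gives $\delta\le\sigma/(2A)\le L\le2A\sigma$. Hence $\underline r_j$ is at most both $\varepsilon L^2$ and $\varepsilon L^2(w+L)$.

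At time $a+s$, the attacker's velocity has changed by at most $\varepsilon s$. Since $W_j|\sin\psi_j(a)|\le w$, its real part has changed by at most $\varepsilon s(w+s)$. At time $a+L$, its deviation from straight motion thus has imaginary part at most $\varepsilon L^2$ and real part at most $\varepsilon L^2(w+L)$ in modulus.

The robot's actual and planned headings lie in $[0,L]$. By (10), the corresponding bounds for its deviation from the plan are $\varepsilon L^2$ and $\varepsilon L^3$. Adding the three contributions gives (8) at $s=L$. ∎

### 3.3 Implementation

From now on, let

$$\varepsilon=\frac1{512A^4C_1^2}. \tag{11}$$

The robot stores a list of levels $0,\dots,n$, with nested sets of attackers $S_0\supseteq\dots\supseteq S_n$. Level 0 is permanent, and $S_0$ contains all attackers. Each level $k\ge1$ also has a starting time $a_k$ and a plan $\phi_k^*$. Initially only level 0 is present. At the beginning of each slot, the robot performs three steps.

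1. It removes every level $k\ge1$ for which the slot is not crowded for $S_{k-1}$. Since the sets are nested, these levels form a final part of the list.
2. If the slot is crowded for the last remaining set, it applies Lemma 3.2 to that set. The resulting plan and its threatening set become a new last level.
3. During the slot, it obeys the last level only.

To obey level $k\ge1$, the robot uses

$$\dot\phi(t)=\dot\phi_k^*(t-a_k)-\tfrac18\operatorname{sgn}e_k(t),\qquad e_k(t)=\phi(t)-\phi(a_k)-\phi_k^*(t-a_k), \tag{12}$$

with $\operatorname{sgn}0=0$. Thus $|e_k|$ decreases at rate $1/8$ until it vanishes.

Level 0 plays the role of the attractive PF. Let $g(t)$ be a known goal, which may move. A *revolution* begins whenever $\phi-\phi(0)$ reaches a multiple of $2\pi$. At that instant the robot records the line-of-sight angle $\theta=\arg(g-x)$, chosen arbitrarily if $g=x$. To obey level 0, it uses

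$$\dot\phi=\big(2+\tfrac12\cos(\phi-\theta)\big)^{-1}. \tag{13}$$

Both (12) and (13) satisfy (2).

### 3.4 Collision Avoidance with Multiple Attacking Robots

**Theorem 3.1.** Fix $W_0\in[0,1)$. There is $\mu_0>0$, depending only on $W_0$, and for each $r_0>0$ there is $c>0$, such that the following holds for every $N$. Let $N$ attackers have speeds in $[0,W_0]\cup\{1\}$, turn rates at most $\mu_0$, and initial separations at least $r_0$. Then the law of Sec. 3.3 ensures, for all $t\ge0$,

$$r_j(t)\ge cN^{-2}\ \text{ if }W_j\le W_0,\qquad r_j(t)\ge cN^{-3}\ \text{ if }W_j=1.$$

If $|\dot g|\le1/200$, it also ensures

$$|x(t)-g(t)|\le28+\max\big(0,\ |x(0)-g(0)|-t/26\big). \tag{14}$$

*Proof.* Take $\mu_0=\varepsilon$.

*The law is well defined.* It is shown by induction that Lemma 3.2 is applicable whenever Step 2 calls for it, and that after Step 2 the slot is not crowded for the last set. Initially $\Phi_{S_0}<\lambda$ by (4) and (7). If Step 1 removes a level, the slot is not crowded for the last remaining set. Otherwise, the last set is that of the previous slot, and its load is at most $2A\lambda$ by Lemma 3.1(a). Any new set has load at most $C_1\varepsilon\lambda<\lambda$.

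*Every plan is followed accurately.* While a level $k\ge1$ is present, every slot is crowded for $S_0$. Since $8AN/\lambda<c_0$, Lemma 3.1(b) shows that the level lasts for a time at most $c_0$.

Suppose that it is present throughout $[a_k,a_k+L]$. Let $E$ be the time within this interval during which it is not the last level. This happens only in slots crowded for $S_k$, so Lemma 3.1(c) gives

$$E\le16A^2C_1\varepsilon L.$$

During these interruptions $|\dot e_k|\le3/8$. At all other times, $|e_k|$ is zero or decreases at rate $1/8$. As $e_k(a_k)=0$, it follows that $|e_k|\le3E/8$, and that $e_k\ne0$ for a total time at most $4E$. By (11),

$$\int_{a_k}^{a_k+L}|e_k|\le2E^2\le\varepsilon L^2.$$

Thus (10) holds for every level $k\ge1$ that is present.

*Clearance.* Suppose that $r_j(t)\le\underline r_j$, so that $\tau_j(t)\le\delta$. By Lemma 3.1(a), all members of the last set have engagement time at least $8A\delta$ at time $t$. Hence $j\in S_{k-1}\setminus S_k$ for some level $k\ge1$ that is present. When this level was created, $\Phi_{S_{k-1}}\le2A\lambda$, and so $\tau_j(a_k)\ge8A\delta$. By Lemma 3.3, $j$ threatens its plan. This contradicts $j\notin S_k$. The stated bounds now follow from (7) and (9).

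*Approach to the goal.* A revolution lasts at most $8\pi$. The slots that meet it begin in an interval covered by at most $28/c_0$ intervals of length $c_0$. By Lemma 3.1(b) and (7), level 0 is interrupted for a time at most $1/10$ during the revolution. Without interruptions, the displacement would be

$$\int_0^{2\pi}e^{i\phi}\big(2+\tfrac12\cos(\phi-\theta)\big)\,d\phi=\frac\pi2e^{i\theta}.$$

Interruptions change $dt/d\phi$ by at most $5/2$, and hence the displacement by at most $1/4$. The goal moves by less than $1/4$. The distances to the goal at the beginnings of successive revolutions therefore satisfy

$$D_{n+1}\le|D_n-\pi/2|+\tfrac12\le\max(D_n-1,\ 2.1).$$

Within a revolution, the distance grows by at most $8\pi+1/4$. This proves (14). ∎

**Remark 3.1.** A plan reduces the load by a factor of order $\varepsilon$, so it is interrupted for a fraction of order $\varepsilon$ of the time. The resulting position error is of relative order $\varepsilon^2$, which the plan tolerates. This is why any number of levels can share one bounded input.

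### 3.5 Limits on Collision Avoidance

All attackers now have the same speed $W>0$, and $\kappa>0$ is arbitrary. The robot may use any input with $|\dot\phi|\le1$. Constants may depend on $W,\kappa,r_0$. Since the attackers need not use their full turn rate, $\mu\le1$ is assumed in this subsection.

A *pose* is a position together with a heading. There is $t_0\ge3$ such that an attacker can be brought to any given pose, at any given time $t\ge t_0-1$, from some initial position satisfying A.1. To see this, trace two motions backwards from that pose: a straight line, and a half turn followed by a straight line. For large $t$ their initial points are at least $2r_0$ apart, so one of them is admissible.

The robot's possible poses up to time $t_0+1$ form a bounded set. Finitely many guesses therefore suffice to approximate its pose at a given time in this range to any fixed accuracy.

#### 3.5.1 Case 1: slower and equally fast attackers

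**Theorem 3.2.** Let $0<W\le1$ and $\kappa>0$. There is $C$ such that, for all $N\ge2$,

$$d_N\le C(\log N)^CN^{-2}\ \text{ if }W<1,\qquad d_N\le C(\log N)^CN^{-3}\ \text{ if }W=1.$$

Each attacker will select a time $T$ and steer towards successive predictions of the robot's pose at that time. Two lemmas are needed. The first says that small changes of the prediction can be followed. The second says that, for some $T$, only boundedly many predictions are poor.

For poses $P=(x,\phi)$ and $Q=(x',\phi')$, and $0<s\le1$, define

$$[Q;P]_s=\Big(\frac{\phi'-\phi}{s},\ \frac{\operatorname{Im}\big(e^{-i\phi}(x'-x)\big)}{s^2},\ \frac{\operatorname{Re}\big(e^{-i\phi}(x'-x)\big)}{s^3}\Big).$$

Let $D_s(P,Q)$ be the maximum norm of this vector. Rotating the reference frame through an angle at most $bs$ multiplies the maximum norm of the last two coordinates by at most $1+b$. In particular,

$$D_s(P,Q),\,D_s(P,Q')\le b\le1\quad\Longrightarrow\quad D_s(Q,Q')\le4b. \tag{15}$$

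The *approach arc* of $Q$ is the attacker motion with constant turn rate $\mu/2$ that has pose $Q$ at time $T$.

**Lemma 3.4.** There are $s_0,\eta_0\in(0,1/10]$ with the following property. If $s\le s_0$ and $D_s(Q,Q')\le\eta_0$, an attacker on the approach arc of $Q$ at time $T-s$ can join the approach arc of $Q'$ by time $T-s/2$.

*Proof.* Take $Q=(0,0)$ and $T=0$. At time $su$, $-1\le u\le0$, use the turn rate $\mu/2+f(u)$. Here $f$ is a polynomial of degree at most two on $[-1,-1/2]$ and is zero afterwards. The heading is $s\chi(u)$, where $\chi=\chi_0+\int_{-1}^uf$ and $\chi_0=\mu u/2$. The scaled coordinates of the final pose relative to $Q$ are

$$\Big(\chi(0),\ W\!\int_{-1}^0\frac{\sin s\chi-\sin s\chi_0}{s}\,du,\ W\!\int_{-1}^0\frac{\cos s\chi-\cos s\chi_0}{s^2}\,du\Big).$$

This map extends smoothly to $s=0$ and vanishes when $f=0$. At $(s,f)=(0,0)$, its derivative with respect to $f$ is

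$$f\mapsto\Big(\int f,\ -W\!\int uf,\ \frac{W\mu}{4}\int u^2f\Big).$$

This is invertible, because a quadratic polynomial orthogonal to $1,u,u^2$ vanishes. By the inverse function theorem with parameter $s$, the polynomials with $|f|\le\mu/2$ reach a fixed neighbourhood of the origin for all small $s$. After time $-s/2$, the attacker is on the approach arc of its final pose. ∎

At time $T-s$, the robot's heading is predicted by

$$\hat\phi(T-s+\alpha s)=\phi(T-s)+\alpha\big(\phi(T-s)-\phi(T-2s)\big),\qquad0\le\alpha\le1.$$

The predicted position $\hat x$ is obtained by integrating $e^{i\hat\phi}$ from $x(T-s)$. The relative error is

$$\beta(T,s)=s^{-1}\max_{[T-s,T]}|\phi-\hat\phi|\le2.$$

Let $s_k=2^{-k}s_0$. The next lemma is a form of the estimates of Dorronsoro [14] and Jones [15].

**Lemma 3.5.** For every motion of the robot, there is $T'\in[t_0,t_0+1]$ such that $\sum_{k\ge1}\beta(T',s_k)^3\le C_2$, where $C_2$ is an absolute constant.

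*Proof.* Let $\omega=\dot\phi$ on $[t_0-2,t_0+1]$ and $\omega=0$ elsewhere. Define

$$K_\alpha=\mathbf 1_{[0,\alpha]}-\alpha\mathbf 1_{[-1,0]},\qquad E_k(T,\alpha)=\int\omega(T-s_k+s_ku)K_\alpha(u)\,du.$$

For $T\in[t_0,t_0+1]$, this is the value of $(\phi-\hat\phi)/s_k$ at time $T-s_k+\alpha s_k$.

The kernel has mean zero, support in $[-1,1]$ and variation at most 4. Its Fourier transform at frequency $\xi$ is therefore bounded by $4\min(|\xi|,|\xi|^{-1})$. The squares of these bounds at the frequencies $s_k\xi$ have a uniformly bounded sum. Plancherel's theorem gives

$$\sum_k\int E_k(T,\alpha)^2\,dT\le C\int\omega^2\le3C.$$

Hence some $T'\in[t_0,t_0+1]$ satisfies $\sum_k\int_0^1E_k(T',\alpha)^2d\alpha\le3C$. Each $E_k(T',\cdot)$ is 2-Lipschitz, vanishes at 0, and has maximum modulus $\beta(T',s_k)$. The integral of its square is thus at least $\beta(T',s_k)^3/6$. ∎

*Proof of Theorem 3.2.* Put $\eta=\eta_0/96$. Fix $K\ge1$ and let $\rho=s_K$. Take a grid in $[t_0,t_0+1]$ with at most $C/\rho$ points and spacing at most $\eta\rho/80$.

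The function $s\beta(\cdot,s)$ is 4-Lipschitz. Moving $T'$ to the nearest grid point therefore changes $\beta(\cdot,s_k)$ by at most $\eta/20$ for $k\le K$. By Lemma 3.5, every motion of the robot has a grid time $T$ with

$$\#\{1\le k\le K:\ \beta(T,s_k)\ge\eta/10\}\le B, \tag{16}$$

where $B=\lceil C_2(20/\eta)^3\rceil$ does not depend on $K$.

For a grid time $T$, define the target pose and its prediction at scale $s_k$ by

$$P=\big(x(T),\ \phi(T)+8\rho\big),\qquad \hat P_k=\big(\hat x(T),\ \hat\phi(T)+8\rho\big).$$

On $[T-s_k,T]$, the true and predicted headings lie within $10s_k$ of the heading of $\hat P_k$. Integrating the difference of the velocities gives

$$D_{s_k}(\hat P_k,P)\le10\beta(T,s_k)\le20. \tag{17}$$

Choose a finite set $\mathcal Q$ of poses, independent of $K$, such that every possible $P$ has some $Q_0\in\mathcal Q$ with $D_{s_0}(P,Q_0)\le3\eta$. A *code* is a sequence $c_1,\dots,c_K\in\eta\mathbb Z^3\cap[-20,20]^3$ with at most $B$ non-zero terms. Use one attacker for each combination of a grid time, a pose $Q_0\in\mathcal Q$ and a code. This requires at most $C2^K(K+1)^B$ attackers.

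Each attacker is placed so that it is on the approach arc of its $Q_0$ at time $T-s_0$. At time $T-s_k$, $1\le k\le K$, it computes the pose $Q_k$ defined by $[Q_k;\hat P_k]_{s_k}=c_k$. If $D_{s_k}(Q_{k-1},Q_k)\le\eta_0$, it joins the approach arc of $Q_k$ by time $T-s_{k+1}$, using Lemma 3.4. Otherwise, it moves straight from then on. This rule is causal.

Consider the resulting motion of the robot, and take $T$ as in (16). Choose $Q_0$ with $D_{s_0}(P,Q_0)\le3\eta$. Obtain $c_k$ by rounding the coordinates of $[P;\hat P_k]_{s_k}$ towards zero to multiples of $\eta$. By (16) and (17), this is a code, so one of the attackers has these data.

The headings of $P$ and $\hat P_k$ differ by at most $2s_k$. For this attacker, therefore, $D_{s_k}(P,Q_k)\le3\eta$ for every $k$, and so $D_{s_k}(P,Q_{k-1})\le24\eta$. By (15), all its transfers succeed. At time $T$ it has pose $Q_K$, and hence

$$r(T)\le\rho^2.$$

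If $W=1$, use coordinates with $\phi(T)=0$. The change of frame costs a factor of at most 9, so

$$|\operatorname{Re}z(T)|\le\rho^3,\qquad|\operatorname{Im}z(T)|\le\rho^2,\qquad7\rho\le\psi(T)\le9\rho.$$

On $[T-\rho,T+\rho]$, it follows that $|\phi|\le\rho$ and $6\rho\le\psi\le10\rho$. Hence $\operatorname{Im}\dot z\ge4\rho$ and $|\operatorname{Re}\dot z|\le50\rho^2$. Thus $\operatorname{Im}z$ vanishes at some time in this interval, and at that time

$$r\le51\rho^3.$$

For large $N$, take the largest $K$ with $C2^K(K+1)^B\le N$, and let any remaining attackers move arbitrarily. Then $\rho\le C(\log N)^B/N$, which proves both bounds. Small $N$ are covered by $d_N\le r_0$. ∎

**Remark 3.2.** For fixed $0<W\le1$ and all sufficiently small $\kappa>0$, Theorems 3.1 and 3.2 give

$$\lim_{N\to\infty}\frac{\log(1/d_N)}{\log N}=\begin{cases}2,&W<1,\\3,&W=1.\end{cases}$$

Once the robot's acceleration advantage is large enough, no further fixed increase changes the exponent.

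#### 3.5.2 Case 2: faster attackers

A faster attacker can match the robot's forward speed while closing from the side. The robot's acceleration is then nearly parallel to the relative velocity and has little effect on the miss distance.

**Theorem 3.3.** If $W>1$ and $\kappa>0$, finitely many attackers, suitably placed subject to A.1, can force an exact collision. In particular, $d_N=0$ for all large $N$.

*Proof.* Let $\psi_0=\arccos(1/W)$ and $b=W\sin\psi_0>0$. Write $z=X+iY$ in a fixed frame, and measure time from $t_0$. Suppose that, at time 0,

$$|\phi|,\quad|\psi-\psi_0|,\quad|X|,\quad|Y+bs/2|\quad\text{are all at most }\iota.$$

For any fixed $s,\iota>0$, finitely many guesses of the robot's pose ensure this for some attacker, in the frame of its guess.

Let $f$ be the cubic on $[0,s/4]$ with $f(0)=X(0)$, $\dot f(0)=\dot X(0)$ and $f(s/4)=\dot f(s/4)=0$, extended by zero. For fixed $s$, its derivatives are $O(\iota)$. On $[0,s]$ the attacker uses the heading

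$$\psi=\arccos\frac{\cos\phi+\dot f}{W}.$$

This agrees with its initial heading and gives $X=f$. Choose first $s$ and then $\iota$ small. Then $\psi$ stays close to $\psi_0$, and

$$|\dot\psi|\le\frac{s+\iota+|\ddot f|}{b/2}\le\mu,\qquad \tfrac34b\le\dot Y\le\tfrac54b.$$

Consequently $Y(s/4)<0<Y(s)$. Since $X=0$ on $[s/4,s]$, a collision occurs. ∎

### 3.6 Non-point Robots and Multiple Cooperative Robots

Let $0<W\le1$, and let $\kappa>0$ be small enough for Theorem 3.1. Suppose that the robots are circles of small radius $R_{\text{Rob}}$, so that a collision means $r_j<2R_{\text{Rob}}$. By Theorems 3.1 and 3.2, the least number of suitably placed attackers that can force a collision lies between

$$cR_{\text{Rob}}^{-1/\nu}\quad\text{and}\quad CR_{\text{Rob}}^{-1/\nu}\big(\log(1/R_{\text{Rob}})\big)^C,$$

where $\nu=2$ for $W<1$ and $\nu=3$ for $W=1$.

The law also applies to any number of well-separated cooperative robots. Let each start on its own reference path $g_k$, where $|\dot g_k|\le1/200$ and $|g_k(t)-g_l(t)|\ge57$ for $k\ne l$. If each robot satisfies A.1 and applies the law independently, (14) keeps them at least one turning radius apart. Each retains the clearance of Theorem 3.1 from the attackers, and no communication is needed.

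## 4 Comparison with a Small Acceleration Advantage

Theorem 3.1 requires the attackers' acceleration limit to be a small fraction of the robot's. The condition $\kappa<1$ alone does not give the same exponents.

**Theorem 4.1.** Let $W>0$, $0<\iota\le1/400$ and $\kappa\ge1-\iota$. There is $C$, independent of $N$, such that

$$d_N\le CN^{-\log_2(1/(90\iota))}.$$

The exponent exceeds 3 when $\iota<1/720$.

*Proof.* Consider a nearly head-on engagement that begins at $t_0$ and lasts at most $2s$, so that $\phi=O(s)$ and $\psi=\pi+O(s)$. The number $s$ is chosen sufficiently small in terms of $W$ and $\iota$. For $z=X+iY$, define

$$\vartheta=\frac X{1+W},\qquad Z=Y-\frac{X\dot Y}{\dot X},\qquad u=-W\dot\psi.$$

The attackers use $|u|\le1-\iota$. Differentiation gives

$$\dot\vartheta=-1+O(s),\qquad \dot Z=\vartheta\big(u-\dot\phi+O(s)\big).$$

When $\vartheta=0$, the separation is $|Z|$. An attacker is said to *mirror* the robot if it uses $u=(1-\iota)\dot\phi$. In that case $|\dot Z|\le2\iota\vartheta$.

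A *bracket of size $\ell\le s$* consists of two equally numerous groups, labelled $+$ and $-$. The members of each group share a pose, and

$$|\vartheta_\pm-\ell|\le\iota\ell,\qquad 6\iota\ell^2\le\pm Z_\pm\le\ell^2/10.$$

A smaller bracket is produced as follows. Group $\pm$ uses $u=\mp(1-\iota)$. When $\pm Z$ reaches $6\iota\ell^2$, half of that group begins to mirror. The other half continues until $\pm Z=-6\iota\ell^2$, and then mirrors as well.

One group completes both switches within time $\ell/3$. Otherwise, the two continuing halves would satisfy $\vartheta_\pm\ge0.6\ell$ and $|\vartheta_+-\vartheta_-|\le3\iota\ell$ throughout this time, and hence $\dot Z_+-\dot Z_-\le-\ell$. At its end,

$$Z_+-Z_-\le\ell^2/5-\ell^2/3<-12\iota\ell^2,$$

which is impossible if neither has switched.

The two halves of a successful group mirror until one has $\vartheta=\ell'$, where $\ell'=\sqrt{90\iota}\,\ell<\ell/2$. They started from the same pose, so their values of $\vartheta$ differ by $O(s)\ell\le\iota\ell'$. Mirroring changes each $Z$ by at most $3\iota\ell^2$. The two values of $Z$ thus have opposite signs, with moduli between $\ell'^2/30$ and $\ell'^2/10$. The halves form a bracket of size $\ell'$.

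Place two groups at $X=(1+W)s$, $Y=\pm s^2/20$, $\psi=\pi$ relative to a guess of the robot's pose at $t_0$. Finitely many guesses ensure that one such pair is a bracket of size $s$. If each group has $2^n$ members, the construction can be repeated $n$ times. A member of the last bracket then moves straight and reaches $\vartheta=0$ with $|Z|\le3(90\iota)^ns^2$. Since $C2^n$ attackers are used, the theorem follows. ∎

## 5 Conclusions

For a robot with a sufficiently large acceleration advantage, the clearance from $N$ maneuvering attackers is governed by the ratio of speeds. Up to a power of $\log N$, it is $N^{-2}$ against slower attackers and $N^{-3}$ against equally fast ones. Against sufficiently many faster attackers it is zero. A fixed direction of turn, the principle behind the vortex field of [1], is enough to attain both exponents.

The constants have not been optimised, and the advantage required by the proof is far too large for direct use on hardware. The law uses memory and exact state information, and the attacks allow the attackers to overlap. The true logarithmic factor, and the smallest advantage at which the exponents 2 and 3 hold, are not determined here.
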